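\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Prob}{Prob}

\begin{document}

\title[Classification of Polynomial Link Functions]{Limiting Spectral Measures for All Real Bivariate Polynomial Link Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a real bivariate polynomial $P$, and form the real symmetric $N\times N$ matrix whose $(i,j)$ entry, for $i\le j$, is $a_{P(i,j)}/\sqrt N$, where the $a_t$ are i.i.d.\ with mean 0 and variance 1. Swanson, Miller, Tor, and Winsor treated two families of polynomials, assuming all moments finite, and asked about others. We prove that the spectral measures converge almost surely for every $P$, with no further moment hypothesis. The limit is the semicircle exactly when $P$ is not a polynomial in a linear form with integer coefficients. For a nonconstant polynomial in $\alpha x+\beta y$, with $\alpha,\beta$ nonzero and coprime, the limit has Gaussian-type tails on the scale $\max(|\alpha|,|\beta|)^{-1/2}$. In the semicircular case we also find the limit of each extreme eigenvalue, provided that the fourth moment is finite and no $P(i,\cdot)$ with $i\in\mathbb N$ is constant. Outliers then occur exactly when three of the polynomials $P(i,\cdot)$ coincide. For $P=xy$ we determine the exact moment condition for this convergence, which is weaker than a finite fourth moment.
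\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
The normalized eigenvalues of a large real symmetric matrix with i.i.d.\ entries of mean 0 and variance 1 follow Wigner's semicircle law. Bai and Yin \cite{BY} showed that the extreme ones converge almost surely to $\pm2$ precisely when the fourth moment is finite. Both statements can fail when entries are forced to repeat. For Toeplitz matrices \cite{BDJ,HM} and Hankel matrices \cite{BDJ} a limiting distribution exists, but its support is unbounded. Bose and Sen \cite{BS} gave a common treatment of such ensembles in terms of link functions.

Swanson, Miller, Tor, and Winsor \cite{SMTW} let the entries repeat along the level curves of a polynomial. For entries with all moments finite, they found non-semicircular limits for $\alpha x\pm\beta y$ with $\alpha,\beta$ positive integers. They found the semicircle for $p_1(x)\pm p_2(y)$, where $p_1,p_2$ are nonconstant integer polynomials of different degrees. They asked about other polynomials, starting with $\alpha x^n-\beta y^n$. Later, Qiu and Zhen \cite{QZ} proved the semicircle law for Helson matrices, which correspond to $xy$, assuming $2+\epsilon$ moments, and obtained similar results for certain more general patterns.

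There are also general criteria. Schenker and Schulz-Baldes \cite{SS} obtain the semicircle when the classes of dependent entries are small and, in addition, only $o(N^2)$ pairs of dependent entries share a row. Bandeira, Boedihardjo, and van Handel \cite{BBH} and Brailovskaya and van Handel \cite{BH} compare a random matrix $X$ with a model from free probability. For small classes this gives the semicircle and the edges $\pm2$ when $\E X^2$ is close to the identity in norm. Polynomial patterns need not meet either requirement. For $x(y-x)$, for instance, the entries at $(i,j)$ and $(j-i,j)$ agree for all $i<j$.

In this paper we determine for every real polynomial whether the semicircle law holds. We then show that repetitions like those of $x(y-x)$ never move the edge of the spectrum, and identify the repetitions that do.

\subsection{Notation}
\subsubsection{Link Functions.}
For $P\in\R[x,y]$ set
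\begin{equation}
L(i,j)\ :=\ \begin{cases}P(i,j)& i\le j\\ P(j,i)& i>j.\end{cases}
\end{equation}
We call the numbers $L(i,j)$, for $i,j\in\mathbb N=\{1,2,\dots\}$, the \emph{L-values}. To each L-value $t$ we attach an independent copy $a_t$ of a real random variable $a$, whose distribution $p$ always has mean 0 and variance 1. Put $A_N=(a_{L(i,j)})_{i,j\le N}$ and $X_N=A_N/\sqrt N$. Let $V(x)$ be the number of distinct values of $L(i,j)$ with $1\le i,j\le x$.

We sort polynomials into three kinds. We say $P$ is \emph{degenerate} if it involves at most one variable. It is of \emph{linear type} if $P=f(\alpha x+\beta y)$, where $f$ is a nonconstant real polynomial and $\alpha,\beta$ are nonzero coprime integers. Every other polynomial is of \emph{general type}.

A link function has \emph{Property B} if there is a constant $\Delta$ such that no L-value occurs more than $\Delta$ times in a row. If $P$ is not degenerate, only finitely many of the polynomials $P(i,y)$ and $P(x,j)$ are constant. It follows that Property B then holds if and only if no $P(i,y)$ with $i\in\mathbb N$ is constant.

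\subsubsection{Spectral Measures.}
A real symmetric $N\times N$ matrix $M$ has eigenvalues $\lambda_1(M)\ge\dots\ge\lambda_N(M)$ and spectral measure $\mu_M=N^{-1}\sum_i\delta_{\lambda_i(M)}$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_\HS$. We often bound the operator norm by the largest absolute row or column sum. The L\'evy distance satisfies (see \cite[Appendix A]{BaS})
\begin{equation}\label{eq:levy}
d(\mu_M,\mu_{M'})\le \frac{\operatorname{rank}(M-M')}{N},\qquad d(\mu_M,\mu_{M'})^3\le \frac{\|M-M'\|_\HS^2}{N}.
\end{equation}
The semicircle distribution has density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$, and $C_k$ denotes its $k$th moment.

\subsubsection{Paths and Words.}
A \emph{path} of length $k$ is a map $\pi:\{0,\dots,k\}\to\{1,\dots,N\}$. It is a \emph{circuit} if $\pi(0)=\pi(k)$. Its $s$th step has L-value $L(\pi(s-1),\pi(s))$. A \emph{word} $w$ of length $k$ is a partition of $\{1,\dots,k\}$, written as a string $w[1]\cdots w[k]$ with $|w|$ distinct letters. A path \emph{fits} $w$ if steps with the same letter have the same L-value; different letters are allowed to share a value. A word is \emph{pair-matched} if each letter occurs twice. Such a word is \emph{crossed} if $w[s]=w[s']$ and $w[r]=w[r']$ for some $s<r<s'<r'$, and is \emph{Catalan} otherwise.

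\subsection{Results}
Our first theorem covers every polynomial and every $p$.

\begin{thm}[Classification]\label{thm:class}
Let $P\in\R[x,y]$, and let $p$ have mean 0 and variance 1. Almost surely, $\mu_{X_N}$ converges weakly to a nonrandom symmetric probability measure $\mu_P$ that does not depend on $p$.
\begin{enumerate}
\item If $P$ is degenerate, then $\mu_P=\delta_0$.
\item If $P$ is of linear type, then $\mu_P$ has unbounded support.
\item If $P$ is of general type, then $\mu_P$ is the semicircle distribution.
\end{enumerate}
\end{thm}

This answers the question in \cite[\S6]{SMTW}. In particular, $\alpha x^n\pm\beta y^n$ gives the semicircle whenever $n\ge2$ and $\alpha\beta\ne0$. The limiting fourth moment for $x^2-y^2$ is therefore 2, and not the larger value reported there.

For linear type we have estimates that are uniform in $P$.

\begin{thm}[Polynomials of Linear Type]\label{thm:linear}
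Let $P=f(\alpha x+\beta y)$ be of linear type, let $h=\max(|\alpha|,|\beta|)$, and let $M_k$ be the $k$th moment of $\mu_P$.
\begin{enumerate}
\item Suppose that $h\ge2$ and that there is no integer $e$ with $f(e-z)\equiv f(z)$. Then $M_4=2$ and
\begin{equation}\label{eq:sixth}
M_6\ =\ \begin{cases}5+\dfrac{1}{2(|\alpha|+|\beta|)^2}&\alpha\beta>0\\[3mm] 5+\dfrac{1}{2h(|\alpha|+|\beta|)}&\alpha\beta<0.\end{cases}
\end{equation}
\item There are absolute constants $c_1,c_2>0$ and $x_0>2$ such that
\[
e^{-c_1hx^2}\ \le\ \mu_P(\{y:|y|>x\})\ \le\ e^{-c_2hx^2}\qquad\text{for all }x\ge x_0.
\]
\item We have $0\le M_{2k}-C_{2k}=O_k(1/h)$. A sequence of these measures converges weakly to the semicircle if and only if $h\to\infty$.
\end{enumerate}
\end{thm}

Part (1) corrects the sixth moments in \cite{SMTW}. For coprime $\alpha\neq\beta$ the values of $M_6-5$ given there are too large by a factor $|\alpha\beta|$, because the volume computed there omits the condition that the dependent indices be integers. For example, for $x-2y$ they predict $5.167$ and observe $5.077$ in simulations, while \eqref{eq:sixth} gives $5.083$.

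By Theorem \ref{thm:class}(2), the extreme eigenvalues diverge for linear type. For general type, call $i,k\in\mathbb N$ \emph{equivalent} if $P(i,y)=P(k,y)$ as polynomials in $y$. All but finitely many classes are singletons (Lemma \ref{lem:pairs}), so we may list the class sizes as $r_1\ge r_2\ge\cdots$. Define
\begin{equation}
\Phi(r)\ :=\ \begin{cases}2& r\le2\\ r/\sqrt{r-1}& r>2.\end{cases}
\end{equation}

\begin{thm}[Extreme Eigenvalues]\label{thm:edge}
Let $P$ be of general type with Property B, and let $p$ have mean 0 and variance 1.
\begin{enumerate}
\item Suppose $\E V(ca^2)<\infty$ for every $c>0$, as is the case if $\E a^4<\infty$. Then for each fixed $m$, almost surely
\[
\lambda_m(X_N)\to\Phi(r_m)\qquad\text{and}\qquad \lambda_{N+1-m}(X_N)\to-\Phi(r_m).
\]
\item If $\E V(ca^2)=\infty$ for every $c>0$, then $\limsup\|X_N\|=\infty$ almost surely.
\end{enumerate}
Hence if $V(2N)=O(V(N))$, the convergence in (1) holds if and only if $\E V(a^2)<\infty$.
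\end{thm}

Outliers already occur among the ensembles of \cite{SMTW}. For $P=(x-1)(x-2)(x-3)+y$ and $\E a^4<\infty$, the largest eigenvalue tends to $3/\sqrt2$ and the second to 2. For $P=xy$ every $r_m$ is 1, and Ford's multiplication table theorem \cite{F} states that $V(N)\asymp N^2(\log N)^{-\delta}(\log\log N)^{-3/2}$, where $\delta=1-\frac{1+\log\log2}{\log2}$. So the norm of a normalized Helson matrix tends to 2 almost surely if and only if
\begin{equation}
\E\left[\frac{a^4\,\mathbf 1_{|a|>16}}{(\log|a|)^{\delta}(\log\log|a|)^{3/2}}\right]<\infty.
\end{equation}
Property B cannot be dropped from Theorem \ref{thm:edge}(1): if $P(i,y)\equiv t$, then row $i$ gives $\liminf\|X_N\|\ge|a_t|$.

In \S\ref{sec:general} we collect moment estimates valid for any link function with Property B. We compute and bound the moments for linear type in \S\ref{sec:linear}. In \S\ref{sec:curved} we analyze the Diophantine equations for general type; the key step is that an entry almost never occurs three times in a row (Lemma \ref{lem:triple}). The convergence statements are proved in \S\ref{sec:conv}, and \S\ref{sec:future} lists what remains open. We rely on two deep results, Pila's bound on integer points and the norm bound of \cite{BBH,BH}, which are stated where they are used.

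\section{Link Functions with Property B}\label{sec:general}
In this section $L$ is any symmetric link function with Property B. Fix a finite, possibly empty, set $\cE$ of \emph{discarded} L-values. For $t\notin\cE$ let $B_t$ be the $N\times N$ matrix with entry $N^{-1/2}$ where $L(i,j)=t$ and 0 elsewhere. For $t\in\cE$ let $B_t=0$. Put
\begin{equation}
Y_N=\sum_ta_tB_t,\qquad \cS(D)=\sum_tB_tDB_t,\qquad S=\cS(I)=\E Y_N^2 .
\end{equation}
Discarding does not affect any of our limits, since
\begin{equation}\label{eq:discard}
\|X_N-Y_N\|\ \le\ \Delta N^{-1/2}\sum_{t\in\cE}|a_t|\ \longrightarrow\ 0.
\end{equation}
Let $H=H(N)$ be the largest number of positions in $A_N$ that share an L-value outside $\cE$.

For a word $w$ of length $k$ let $W_w=\sum B_{t_1}\cdots B_{t_k}$, summed over all sequences with $t_s=t_{s'}$ whenever $w[s]=w[s']$. Thus $N^{k/2}(W_w)_{ij}$ counts the paths from $i$ to $j$ that fit $w$ and avoid $\cE$. The next lemma is an operator norm version of the usual circuit counts \cite{BDJ,BS,HM}. The idea of part (2) is from \cite{SS}.

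\begin{lem}[Counting Paths]\label{lem:paths}
Let $w$ have length $k$.
\begin{enumerate}
\item The row and column sums of $W_w$ are at most $\Delta^{k-|w|}N^{|w|-k/2}$. In particular $\|S\|\le\Delta$.
\item If $w$ is crossed, they are at most $\Delta^kH/N$.
\item If $p$ has all moments, then $\|\E Y_N^k-\sum_w W_w\|=O(N^{-1/2})$, where the sum is over pair-matched words of length $k$.
\end{enumerate}
\end{lem}

\begin{proof}
Reversing $w$ transposes $W_w$, so we consider row sums and fix $\pi(0)$. Given one end of a step, the other end has at most $\Delta$ choices if the L-value of its letter is already known, and at most $N$ otherwise. This proves (1).

For (2) let $s<r<s'<r'$ be a crossing. Choose $\pi(1),\dots,\pi(r-1)$ in order. The L-value of step $s'$ is now known, so its two ends can be chosen in at most $H$ ways. Continue backward from $\pi(s'-1)$ to $\pi(r)$, and then forward from $\pi(s')$ to $\pi(k)$. The L-value of the letter $w[r]$ is determined once $\pi(r)$ is reached, so only the other $k/2-1$ letters cost a factor $N$.

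For (3), the coefficient of $B_{t_1}\cdots B_{t_k}$ in the difference is bounded. It vanishes if some value occurs once, or if every value occurs exactly twice. All other sequences have fewer than $k/2$ distinct values, so (1) applies.
\end{proof}

Let $G_k$ be the sum of $W_w$ over Catalan words of length $k$, with $G_0=I$. Define polynomials by
\begin{equation}\label{eq:q}
q_0=1,\qquad q_1=0,\qquad q_k(r)=r\sum_{l=0}^{k-2}C_l\,q_{k-2-l}(r).
\end{equation}

\begin{lem}[Catalan Words]\label{lem:catalan}
For every real matrix $D$,
\begin{equation}\label{eq:smooth}
\|\cS(D)\|_\HS\le\Delta\|D\|_\HS,\qquad \|\cS(D)\|\le\sqrt{\Delta H/N}\,\|D\|_\HS .
\end{equation}
If $\|S-I\|_\HS=O(1)$, then $\|G_k-C_kI\|_\HS=O(1)$, and so $N^{-1}\Tr G_k\to C_k$. If also $H=o(N)$, then $\|G_k-q_k(S)\|\to0$.
\end{lem}

\begin{proof}
By Cauchy--Schwarz, for any real $M$,
\[
|\Tr M^{\mathsf T}\cS(D)|^2\le\sum_t\|B_tM\|_\HS^2\sum_t\|DB_t\|_\HS^2\le\|S\|^2\|M\|_\HS^2\|D\|_\HS^2 ,
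\]
which gives the first inequality. For a unit vector $x$ let $U_x$ be the matrix with columns $B_tx$. Then $\|U_x\|_\HS^2=\langle x,Sx\rangle\le\Delta$. The $B_t$ have disjoint supports, so $\|\sum c_tB_t\|_\HS^2\le(H/N)\sum c_t^2$, and hence $\|U_x\|^2\le H/N$. The second inequality follows from $\langle x,\cS(D)y\rangle=\Tr U_x^{\mathsf T}DU_y$.

Splitting a Catalan word at the partner of its first letter gives
\[
G_k=\sum_{l=0}^{k-2}\cS(G_l)G_{k-2-l},\qquad\text{where}\quad \cS(G_l)=C_lS+\cS(G_l-C_lI).
\]
Both remaining claims follow by induction from \eqref{eq:smooth}, \eqref{eq:q}, and $C_k=\sum_{l=0}^{k-2} C_lC_{k-2-l}$.
\end{proof}

\begin{lem}[Concentration]\label{lem:conc}
If $p$ has all moments, then for each $k$, almost surely $\max_{i,j}|(Y_N^k-\E Y_N^k)_{ij}|\to0$.
\end{lem}

\begin{proof}
The $2n$th moment of $(Y_N^k-\E Y_N^k)_{ij}$ is $N^{-nk}$ times a sum of bounded terms indexed by $2n$-tuples of paths from $i$ to $j$. A term vanishes unless every L-value occurs at least twice in the tuple and every path shares an L-value with another path. Fix such a pattern of equalities, with $nk-D$ distinct values.

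Call a path \emph{good} if it has a value that occurs once in it and in no earlier path, and let $g$ be the number of good paths. Choose the paths in order, building each good path from both ends toward the step carrying that value. That value then costs no factor $N$, so there are $O(N^{nk-D-g})$ tuples.

The multiplicities $m$ of the values satisfy $\sum(m-2)=2D$, and $m\le3(m-2)$ for $m\ge3$. So at most $6D$ paths contain a value of multiplicity at least 3. Any other path shares a value of multiplicity 2 with a second path, and the earlier of the two is good. A good path is linked in this way to at most $k$ others. Therefore $2n\le6D+(k+1)g\le(k+6)(D+g)$.

Taking $n=2(k+6)$, the moment is $O(N^{-4})$ uniformly in $i,j$. Markov's inequality, a union bound, and the Borel--Cantelli Lemma finish the proof.
\end{proof}

\section{Polynomials of Linear Type}\label{sec:linear}
Here $P=f(\alpha x+\beta y)$ is of linear type. We prove the assertions of Theorem \ref{thm:linear} for the measure determined by the limiting average moments. In \S\ref{sec:conv} this measure is identified with $\mu_P$.

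\subsection{Reduction to Two Link Functions}
We use the following fact here and in \S\ref{sec:curved}. If nonconstant real polynomials $u,v$ have the same leading term $cx^n$, then both have the form $c(x+O(1))^n$ as $x\to+\infty$. Therefore
\begin{equation}\label{eq:shift}
u(i)=v(k)\text{ and } i,k\to+\infty\quad\text{imply}\quad k-i=O(1).
\end{equation}

Suppose $f(m)=f(m')$ has infinitely many integer solutions with $m'<m$. Since $f$ is monotonic near $\pm\infty$, these have $m\to+\infty$ and $m'\to-\infty$, and $f$ has even degree. By \eqref{eq:shift}, $m+m'$ is bounded. A value $e$ that it takes infinitely often satisfies $f(e-z)\equiv f(z)$, and there is only one such $e$ because $f$ is not periodic.

Thus, apart from finitely many fibers, either all fibers of $f$ on $\mathbb Z$ are singletons, or all have the form $\{m,e-m\}$. By \eqref{eq:discard} we may replace $L$ by
\begin{equation}\label{eq:two}
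\ell(i,j)=\alpha\min(i,j)+\beta\max(i,j)\qquad\text{or by}\qquad|2\ell(i,j)-e|,
\end{equation}
respectively. The hypothesis of Theorem \ref{thm:linear}(1) puts us in the first case. For both link functions we take $\cE=\emptyset$. We have $\Delta\le4$ and $H\le4(N/h+1)$, since consecutive integer points on a line $\alpha x+\beta y=t$ differ by $(\beta,-\alpha)$.

\subsection{Existence of the Moments}
\begin{lem}[Limiting Moments]\label{lem:exist}
For the link functions \eqref{eq:two}, and $p$ with all moments, the limits $M_k=\lim N^{-1}\E\Tr X_N^k$ exist and do not depend on $p$. They determine a unique symmetric probability measure, and $0\le M_{2k}-C_{2k}=O_k(1/h)$.
\end{lem}

\begin{proof}
For $i<i'$, $NS_{ii'}$ counts the $j$ with $L(i,j)=L(j,i')$. On each of the ranges $j\le i$, $i<j<i'$, and $j\ge i'$, the equations $\ell(i,j)=\ell(j,i')$ and $\ell(i,j)+\ell(j,i')=e$ are linear in $j$. The first is never an identity. The second is an identity only in the middle range, when $\alpha=-\beta$ and $i'-i=|e|$, and then that range has bounded length. So $S_{ii'}=O(1/N)$, and likewise $S_{ii}=1$. By Lemma \ref{lem:catalan}, the Catalan words of length $2k$ contribute $C_{2k}$.

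Now let $w$ be crossed of length $2k$. Prescribe for each step whether $\pi(s-1)\le\pi(s)$ or not. For the second link function, also prescribe for each letter which of the two equations holds. Only $O(N^k)$ circuits satisfy both, since that fixes an L-value.

We obtain $k$ linear equations independent of $N$. Their integer solutions, if any, form a coset of a lattice. Its rank is at most $k+1$, because the second occurrence of a letter determines the next index. If the linear part of one of our inequalities (including $1\le\pi(s)\le N$) vanishes on the lattice, then for large $N$ that inequality holds everywhere or nowhere on the coset. After division by $N$, the other inequalities cut out a fixed bounded polytope, up to shifts of size $O(1/N)$. Hence $N^{-1}\Tr W_w$ converges. By Lemma \ref{lem:paths}(2) the limit is $O_k(1/h)$.

Lemma \ref{lem:paths}(3) now shows that $M_k$ exists and vanishes for odd $k$. Lemma \ref{lem:paths}(1) gives $M_{2k}\le4^k(2k-1)!!$, so Carleman's condition holds.
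\end{proof}

\subsection{Fourth and Sixth Moments}
We prove Theorem \ref{thm:linear}(1), so $L=\ell$ and $|\alpha|\ne|\beta|$. Put $\epsilon_s=1$ if $\pi(s-1)\le\pi(s)$ and $\epsilon_s=-1$ otherwise. The L-value of step $s$ is then the linear form $\ell_s=\alpha\pi(s-1)+\beta\pi(s)$ or $\ell_s=\beta\pi(s-1)+\alpha\pi(s)$, respectively.

A pair-matched word of length $2k$ imposes $k$ equations on $2k$ indices. It contributes only if these are dependent, that is, if $\sum\theta_s\ell_s\equiv0$ for some nonzero vector $\theta$ with $\theta_{s'}=-\theta_s$ on matched steps. The coefficient of $\pi(s)$ gives
\[
\theta_{s+1}=-(\beta/\alpha)^{(\epsilon_s+\epsilon_{s+1})/2}\,\theta_s ,
\]
so no $\theta_s$ is zero. Since $|\beta/\alpha|\ne1$, matched steps $s<s'$ must satisfy
\begin{equation}\label{eq:level}
\sum_{r=s}^{s'-1}(\epsilon_r+\epsilon_{r+1})=0\qquad\text{and}\qquad s'-s\text{ odd}.
\end{equation}
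The only crossed word of length 4 or 6 with all gaps odd is $abcabc$. Thus $M_4=2$. For $abcabc$, \eqref{eq:level} reads $\epsilon_s+2\epsilon_{s+1}+2\epsilon_{s+2}+\epsilon_{s+3}=0$ for $s=1,2,3$, which forces the signs to alternate. The two alternating patterns differ by a rotation and contribute equally.

Take $\epsilon_1=1$. The equations say that the three points
\[
(\pi(0),\pi(3)),\qquad(\pi(2),\pi(5)),\qquad(\pi(4),\pi(1))
\]
lie on one line $\alpha x-\beta y=\text{const}$. Up to ties, the inequalities say that the first coordinate of each point is less than the second coordinates of the other two. The points can be ordered by first coordinate in 6 ways. As $\alpha,\beta$ are coprime, the successive differences are then $s$ and $t$ times $(|\beta|,\operatorname{sgn}(\alpha\beta)|\alpha|)$, for \emph{integers} $s,t\ge0$.

Let $u$ be the least first coordinate and $v$ the greatest second coordinate. Up to ties, the conditions become
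\[
u\ge1,\qquad v\le N,\qquad v-u>\kappa s+\kappa't .
\]
Here $\kappa=|\alpha|+|\beta|$, while $\kappa'=\kappa$ if $\alpha\beta>0$ and $\kappa'=h$ if $\alpha\beta<0$. This simplex contains $N^4/(24\kappa\kappa')+O(N^3)$ integer points $(u,v,s,t)$. Multiplying by $2\cdot6$ gives $M_6=5+1/(2\kappa\kappa')$, which is \eqref{eq:sixth}.

\subsection{Higher Moments, Tails, and Limiting Behavior}
\begin{lem}[Growth of the Moments]\label{lem:growth}
There are absolute constants $c,C>0$ such that $(ck/h)^k\le M_{2k}\le(Ck/h)^k$ for all $k\ge h$.
\end{lem}

\begin{proof}
We may take $p$ Gaussian. For a random matrix $Q$ put $\|Q\|_{(k)}=(\E\Tr(QQ^{\mathsf T})^k)^{1/2k}$, which is a norm. Suppose each entry of $Q$ is zero or one of a family of independent standard Gaussians. By Wick's formula, $\|Q\|_{(k)}^{2k}$ then counts the pairs consisting of a pair-matched word and a circuit that fits it, alternates between rows and columns, and avoids the zero entries. So the norm does not increase when entries are set to zero, and does not decrease when variables are identified.

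\emph{Upper bound.} Let $Q=(g_{\alpha i+\beta j})_{i,j\le N}$ with independent standard Gaussians $g_t$. Splitting $A_N$ by triangle, and by whether $2\ell\ge e$, gives $\|A_N\|_{(k)}\le4\|Q\|_{(k)}$. Transposing $Q$ if necessary, assume $|\beta|=h$, and let $n=\lceil N/h\rceil$.

Group the rows into $h$ cells by residue modulo $h$. Cut the columns into consecutive intervals of length $|\alpha|n$, and group each interval into cells by residue modulo $|\alpha|$. There are at most $2h$ column cells, and every cell has at most $n$ elements. Write $Q=Q_0+Q_1$, keeping the even-numbered and odd-numbered intervals respectively.

If $\alpha i+\beta j=\alpha i'+\beta j'$, then $h\mid i-i'$, $\alpha\mid j-j'$, and $|j-j'|<|\alpha|n$. So two occurrences of a variable in $Q_b$ lie in the same row cell and the same column cell. A circuit counted for $Q_b$ therefore projects to a circuit of cells counted, with the same word, for an $h\times2h$ matrix $\Gamma$ of independent standard Gaussians. Each circuit of cells has at most $n^{k+1}$ lifts, since the second occurrence of a letter determines the next index. Hence
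\[
\|Q_b\|_{(k)}^{2k}\ \le\ n^{k+1}\,h\,\E\|\Gamma\|^{2k}\ \le\ n^{k+1}\,h\,\bigl(C'(h+k)\bigr)^k ,
\]
where we used $\Prob(\|\Gamma\|>\sqrt h+\sqrt{2h}+x)\le e^{-x^2/2}$ (see \cite{DS}). Now divide by $N^{k+1}$.

\emph{Lower bound.} Let $n=\lfloor N/2h\rfloor$. Keep the rows $|\beta|,2|\beta|,\dots,n|\beta|$ and the columns $N,N-|\alpha|,\dots,N-(n-1)|\alpha|$. This block lies above the diagonal. After reordering its rows and columns, $\ell$ has the Hankel pattern on it. So $\|A_N\|_{(k)}\ge\|U\|_{(k)}$, where $U=(g_{i+j})_{i,j\le n}$.

As is usual for Toeplitz and Hankel norms (compare \cite{M}), we test on the orthonormal Fourier basis $f_1,\dots,f_n$ of $\mathbb C^n$. Jensen's inequality gives $\Tr U^{2k}\ge\sum_m\|Uf_m\|^{2k}\ge\sum_m|f_m^{\mathsf T}Uf_m|^{2k}$. The lengths $d_s$ of the $2n-1$ skew diagonals sum to $n^2$, so $\E|f_m^{\mathsf T}Uf_m|^2=n^{-2}\sum d_s^2\ge n/2$. The real or the imaginary part is thus a Gaussian of variance at least $n/4$. It follows that
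\[
M_{2k}\ \ge\ \frac1{2h}\cdot\frac{(2k-1)!!}{(8h)^{k}} .
\]
For $k\ge h$ we have $2h\le2^k$, and the bound follows.
\end{proof}

Let $x$ exceed a large absolute constant. Markov's inequality with $k=\lfloor hx^2/2C\rfloor$ bounds the mass of $\{|y|>x\}$ by $2^{-k}$. For $k=\lceil4hx^2/c\rceil$ we have $M_{2k}>2x^{2k}$, so the Paley--Zygmund inequality bounds this mass from below by $M_{2k}^2/4M_{4k}\ge\frac14(c/2C)^{2k}$. This proves Theorem \ref{thm:linear}(2).

If $h\to\infty$, Lemma \ref{lem:exist} gives convergence to the semicircle. Along any subsequence with $h$ bounded, the lower tail bound at $x_0>2$ prevents it. This proves Theorem \ref{thm:linear}(3).

\section{Polynomials of General Type}\label{sec:curved}
In this section $P$ is of general type, of degree $d$, and $F$ is its homogeneous part of degree $d$. Crossed words are controlled by $H$, and Catalan words by $S$. We treat these in turn.

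\subsection{Crossed Words: Level Sets}
Pila \cite{P}, extending work of Bombieri and Pila \cite{BP} on curves, proved the following. If $g\in\mathbb Q[x_1,\dots,x_n]$ is irreducible over $\mathbb C$ and has degree $D$, then it has $O_{n,D,\epsilon}(N^{n-2+1/D+\epsilon})$ zeros in $\{1,\dots,N\}^n$, uniformly in its coefficients. We call a line or plane \emph{rational} if it has an equation with rational coefficients.

\begin{lem}[Integer Points]\label{lem:points}
Let $n\in\{2,3\}$, and let $f$ be a nonzero real polynomial in $n$ variables of degree at most $d$. All but $O_d(N^{n-7/5})$ of its zeros in $\{1,\dots,N\}^n$ lie on rational hyperplanes on which $f$ vanishes identically.
\end{lem}

\begin{proof}
Let $g$ be an irreducible factor of $f$ over $\mathbb C$. If $g$ is proportional to a rational polynomial, then either it defines a rational hyperplane, or Pila's bound applies with $D\ge2$ and $\epsilon=1/10$. Otherwise write $g=\sum\omega_rg_r$, where the $\omega_r\in\mathbb C$ are linearly independent over $\mathbb Q$ and the $g_r$ are nonzero rational polynomials of degree at most $\deg g$. Every integer zero of $g$ is a zero of $g_1$, and $g\nmid g_1$. These zeros lie on a variety of codimension at least 2 and bounded degree. By B\'ezout's theorem there are $O_d(N^{n-2})$ of them.
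\end{proof}

\begin{lem}[Level Sets]\label{lem:levels}
There is a finite set $\cE$ for which $H=O(N^{3/5})$.
\end{lem}

\begin{proof}
If $P$ is constant on a line, the direction of that line is a zero of $F$. So if $P$ were constant on infinitely many rational lines, infinitely many would be parallel. The derivative of $P$ in their direction would vanish identically, and $P$ would not be of general type. Let $\cE$ consist of the L-values that $P$ takes on these finitely many lines, and apply Lemma \ref{lem:points} to $P-t$ for $t\notin\cE$.
\end{proof}

We use this set $\cE$ from now on whenever $P$ is of general type.

\subsection{Catalan Words: Repetitions Within a Row}
We first show that, with finitely many exceptions, two rows agree in only boundedly many places.

\begin{lem}[Pairs of Rows]\label{lem:pairs}
Only finitely many pairs of integers $1\le i<k$ satisfy one of the identities
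\[
P(i,y)\equiv P(k,y),\qquad P(y,i)\equiv P(y,k),\qquad P(i,y)\equiv P(y,k).
\]
\end{lem}

\begin{proof}
Choose $y_0$ so that $u(x)=P(x,y_0)$ and $v(x)=P(y_0,x)$ are nonconstant. For large $k$ we have $|u(k)|>|u(i)|$ and $|v(k)|>|v(i)|$ for all $1\le i<k$. This settles the first two identities.

Suppose the third holds along a sequence with $k\to\infty$ and $i/k\to\tau\in[0,1]$. Substituting $y=kz$ and dividing by $k^d$ gives $F(\tau,z)=F(z,1)$, that is, $F(\tau x,y)=F(y,x)$. Hence $F(\tau x,\tau y)=F(\tau y,x)=F(x,y)$, so $\tau=1$. Since $u(i)=v(k)$, the polynomials $u,v$ have the same leading term. By \eqref{eq:shift}, $k-i$ takes some value $e\ge1$ infinitely often, so $P(x,y)\equiv P(y,x+e)$. Applying this twice gives $P(x,y)\equiv P(x+e,y+e)$. Then $P$ is a polynomial in $x-y$, a contradiction.
\end{proof}

Repetitions that affect a positive proportion of the entries will come from affine symmetries of $P$. One kind of symmetry matches entries on the same side of the diagonal, and the other matches entries on opposite sides. The next lemma restricts how the two can coexist.

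\begin{lem}[Affine Symmetries]\label{lem:sym}
Suppose $P$ is invariant under both
\[
\rho(x,y)=(-x+cy+e',\,y)\qquad\text{and}\qquad g(x,y)=(y,\,\lambda x+\mu y+e),
\]
where all coefficients are rational and $\lambda>0$. Then $\lambda=1$ and $\mu\in\{0,-c\}$.
\end{lem}

\begin{proof}
The linear parts $\bar\rho,\bar g$ preserve $F$, and
\[
\det\bar g=-\lambda,\qquad\Tr\bar g=\mu,\qquad\Tr\bar g\bar\rho=\mu+\lambda c .
\]
So $\bar g$ has real eigenvalues $\theta_1,\theta_2$ of opposite signs. Choose nonzero linear forms with $\xi\circ\bar g=\theta_1\xi$ and $\eta\circ\bar g=\theta_2\eta$. Neither is a multiple of $y$, since $\lambda\ne0$. Each monomial $\xi^m\eta^{d-m}$ occurring in $F$ satisfies $\theta_1^m\theta_2^{d-m}=1$.

If $|\theta_1|=|\theta_2|$, the eigenvalues are $\pm1$, so $\lambda=1$ and $\mu=0$. Otherwise only one $m$ is possible, and $F$ is a multiple of $\xi^m\eta^{d-m}$.

Suppose $0<m<d$. By unique factorization, $\bar\rho$ permutes the lines $\R\xi$ and $\R\eta$. It cannot fix both, because it fixes exactly two lines of linear forms and one of those is $\R y$. So it swaps them. Then $m=d/2$, whence $\lambda=|\theta_1\theta_2|=1$. The map $\bar g\bar\rho$ also swaps the two lines, so its trace is zero and $\mu=-c$.

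It remains to exclude $m\in\{0,d\}$, and by symmetry we may take $m=d$. Then $\theta_1=\pm1$ and $|\theta_2|\ne1$. Write $P=u(\xi)\eta^n+(\text{lower powers of }\eta)$ with $u\ne0$. Invariance under $g$ gives $\theta_2^n\,u(\pm\xi+\text{const})=u(\xi)$, and comparing leading coefficients gives $n=0$. So $P=u(\xi)$. But $\xi$ belongs to a simple rational eigenvalue of a rational matrix, so it is proportional to a rational form. This contradicts $P$ being of general type.
\end{proof}

\begin{lem}[Triple Repetitions]\label{lem:triple}
There are $O(N^{8/5})$ pairs $(i,j)$ with $i,j\le N$ for which $L(i,j)$ occurs at least three times in row $j$ of $A_N$.
\end{lem}

\begin{proof}
Put $P_1(x,y)=P(x,y)$ and $P_2(x,y)=P(y,x)$. Both are of general type. Given $j$, say that $i$ is in Zone 1 if $i\le j$ and in Zone 2 otherwise, so that $L(i,j)=P_s(i,j)$ in Zone $s$. If $L(i,j)=L(k,j)$ with $i,k$ in Zones $s,s'$, then $(i,j,k)$ is a zero of the nonzero polynomial $P_s(x,y)-P_{s'}(z,y)$.

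This polynomial vanishes on at most $d$ planes. The equation of such a plane cannot involve exactly one of $x$ and $z$, since $P$ depends on both variables. Remove the $O(N)$ pairs $(i,j)$ arising from planes $y=\text{const}$, and the $O(N^{8/5})$ pairs arising from the exceptional zeros of Lemma \ref{lem:points}. For each remaining pair, every $k\le N$ with $L(k,j)=L(i,j)$ satisfies $(k,j)=\phi(i,j)$ for some map with rational coefficients
\[
\phi(x,y)=(\lambda x+\mu y+e,\,y),\qquad\lambda\ne0,\qquad P_{s'}\circ\phi=P_s .
\]

Fix $s$. The maps with $s'=s$ form a group. Comparing leading coefficients in $x$ shows that each has $\lambda=\pm1$. If $\lambda=1$ the map is the identity, since otherwise $P_s$ would be periodic in $x$, hence constant in $x$, for all but one $y$. So the group has order at most 2. The maps with $s'\ne s$, if there are any, form a coset of it.

Three values of $k$ can therefore occur only if the group contains a reflection $(x,y)\mapsto(-x+cy+e',y)$ and the coset is nonempty. One map in the coset then has $\lambda>0$, and it satisfies $P_s(x,y)=P_s(y,\lambda x+\mu y+e)$. By Lemma \ref{lem:sym}, $\lambda=1$ and $\mu\in\{0,-c\}$. The four candidates for $k$ are thus
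\begin{align*}
k_1&=i, & k_2&=cj-i+O(1) &&\text{in Zone }s,\\
k_3&=k_1+\mu j+O(1), & k_4&=k_2+\mu j+O(1) &&\text{in the other zone},
\end{align*}
and three of them must be positive integers in the stated zones.

If $\mu=0$, those three include $k_1,k_3$ or $k_2,k_4$. Two numbers at bounded distance in different zones are both $j+O(1)$. If $\mu=-c$, we use instead that the three include $k_1,k_4$ or $k_2,k_3$. Each of these couples has bounded sum, so both its members are $O(1)$. In all cases $k_1$ or $k_2$ is within $O(1)$ of $j$ or of $0$. This leaves $O(1)$ values of $i$ for each $j$.
\end{proof}

Let $J$ be the $N\times N$ matrix with $J_{ik}=1$ if $i$ and $k$ are equivalent, and $J_{ik}=0$ otherwise.

\begin{lem}[Row Covariance]\label{lem:cov}
Assume Property B, and write $S=J+K$. Then $\max_{i,k}|K_{ik}|=O(1/N)$ and $\|K\|\le1+o(1)$. In particular $\|S-I\|_\HS=O(1)$.
\end{lem}

\begin{proof}
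The number $NS_{ik}$ counts the $j\le N$ with $L(i,j)=L(j,k)\notin\cE$. By Property B, the restriction involving $\cE$ removes only $O(1)$ values of $j$. Choose $R$ so that all the pairs in Lemma \ref{lem:pairs} have $k\le R$.

If $i$ and $k$ are equivalent (or equal), the count is $N+O(1)$. If $i<k$ are inequivalent, each of the ranges $j\le i$, $i<j<k$, and $j\ge k$ gives a polynomial equation in $j$. It has at most $d$ solutions unless it is an identity. An identity can occur only in the first two ranges and only for $k\le R$. So the count is $O(1)$. This proves the first claim. The last claim follows because $J-I$ has boundedly many nonzero entries.

The diagonal and the upper-left $R\times R$ corner of $K$ contribute $O(1/N)$ to its norm. Elsewhere $K_{ik}=S_{ik}$. Split this part as $K'+K''$, where $K'$ counts those $j$ for which $L(i,j)$ occurs exactly twice in row $j$. Both matrices are symmetric with nonnegative entries.

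In $K'$ each pair $(i,j)$ is counted for at most one $k$. So the row sums are at most 1, and $\|K'\|\le1$. The entries of $K''$ are $O(1/N)$, and by Lemma \ref{lem:triple} and Property B their sum is $O(N^{3/5})$. Hence $\|K''\|_\HS^2=O(N^{-2/5})$.
\end{proof}

The constant 1 matters here. It gives $\|I+K\|\le2+o(1)$, and 2 is exactly the point beyond which $\Phi$ begins to increase.

\section{Convergence}\label{sec:conv}
For $T>0$ we write $a=a'+b$, where $a'=a\mathbf 1_{|a|\le T}-\E[a\mathbf 1_{|a|\le T}]$, and we split each $a_t$ in the same way. Both parts are centered. Let $\sigma_T^2$ and $\epsilon_T^2$ be their variances, so that $\sigma_T\to1$ and $\epsilon_T\to0$ as $T\to\infty$.

\subsection{Almost Sure Convergence of the Spectral Measures}
Different L-values may occur with very different multiplicities, so the usual truncation by the strong law of large numbers does not apply directly. We use the following instead.

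\begin{lem}[Truncation]\label{lem:trunc}
Assume Property B. If $\mu_{X_N}\to\mu$ almost surely for every $p$ of bounded support, then the same holds for every $p$.
\end{lem}

\begin{proof}
Let $n$ run over powers of 2. Let $Z_n$ count the pairs $i,j\le n$ with $b_{L(i,j)}^2>n$. Let $U_n$ be $n^{-2}$ times the sum of $b_{L(i,j)}^2$ over the other pairs $i,j\le n$. Each L-value occurs at most $\Delta n$ times in $A_n$, so the squares of the multiplicities sum to at most $\Delta n^3$. Hence
\[
\sum_n\frac{\E Z_n}{n}=\sum_nn\Prob(b^2>n)\le2\epsilon_T^2,\qquad
\sum_n\operatorname{Var}U_n\le\sum_n\frac{\Delta}{n}\,\E[b^4\mathbf 1_{b^2\le n}]\le2\Delta\epsilon_T^2 .
\]
So almost surely $Z_n=o(n)$ and $\limsup U_n\le\epsilon_T^2$.

Let $X_N'$ be built from the $a_t'$. For $n/2<N\le n$, the difference $X_N-X_N'$ is the sum of a matrix of rank at most $Z_n$ and a matrix of squared Hilbert--Schmidt norm at most $4NU_n$. By \eqref{eq:levy}, $\limsup d(\mu_{X_N},\mu_{X_N'})\le(4\epsilon_T^2)^{1/3}$ almost surely. By hypothesis $\mu_{X_N'}$ converges to $\mu$ dilated by $\sigma_T$. Now let $T\to\infty$ through the integers.
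\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:class} and \ref{thm:linear}]
Suppose $P$ is of general type. For large $R$, the polynomial $P(x+R,y+R)$ is of general type and has Property B. Passing to it deletes the first $R$ rows and columns of $A_N$. So by \eqref{eq:levy} we may assume Property B, and by Lemma \ref{lem:trunc} we may assume $p$ has bounded support. Lemmas \ref{lem:paths}, \ref{lem:catalan}, \ref{lem:levels}, and \ref{lem:cov} give $N^{-1}\E\Tr Y_N^k\to C_k$. By Lemma \ref{lem:conc}, $N^{-1}\Tr Y_N^k\to C_k$ almost surely. The Method of Moments and \eqref{eq:discard} give the semicircle law.

Suppose $P$ is of linear type. Lemmas \ref{lem:exist}, \ref{lem:conc}, and \ref{lem:trunc} give almost sure convergence to the measure studied in \S\ref{sec:linear}. That section proves Theorem \ref{thm:linear} for this measure, and the lower tail bound shows that its support is unbounded.

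Suppose $P$ is degenerate. The entries of $A_N$ are then $d_{\min(i,j)}$ or $d_{\max(i,j)}$, where $d_i=a_{f(i)}$ for a polynomial $f$. Since $f$ is constant or eventually injective, $\sum_{i\le N}d_i^2=O(N)$ almost surely. Cut the indices into intervals of length $\lceil\sqrt N\rceil$. In each band of rows, the part to the right of the diagonal block (for $\min$), or to its left (for $\max$), has rank at most 1. So the off-diagonal blocks together have rank $O(\sqrt N)$. The diagonal blocks of $X_N$ have squared Hilbert--Schmidt norm $O(\sqrt N)$. By \eqref{eq:levy}, $\mu_{X_N}\to\delta_0$.
\end{proof}

\subsection{Extreme Eigenvalues for Bounded Entries}
For the rest of this section $P$ is of general type with Property B. The following is the norm bound of \cite{BH}, as stated in \cite[Theorem 1.4]{BBH}, with the norm of the free model written by Lehner's formula (\cite{Le}; see \cite[Lemma 2.4]{BBH}).

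\begin{thm}[Norm Bound \cite{BBH,BH,Le}]\label{thm:norm}
Let $D_t$ be finitely many real symmetric $N\times N$ matrices, and let $\xi_t$ be independent real random variables with mean 0, variance 1, and $\|\xi_tD_t\|\le\varrho$. Put
\[
\sigma^2=\Big\|\sum D_t^2\Big\|,\qquad v^2=\sup_{\|M\|_\HS\le1}\sum|\Tr D_tM|^2,\qquad\Lambda=\inf_{Z>0}\lambda_1\Big(Z^{-1}+\sum D_tZD_t\Big).
\]
There is an absolute constant $C$ such that for all $\tau\ge0$, with probability at least $1-2Ne^{-\tau}$,
\[
\Big\|\sum\xi_tD_t\Big\|\le\Lambda+C\Big((v\sigma)^{1/2}(\log N)^{3/4}+v\tau^{1/2}+\varrho^{1/3}\sigma^{2/3}\tau^{2/3}+\varrho\tau\Big).
\]
\end{thm}

We apply this with $D_t=\gamma\,\Pi B_t\Pi$, where $\Pi$ is a nonrandom orthogonal projection, $0<\gamma\le1$, and $|\gamma\xi_t|\le2N^{2/5}$. All of these may depend on $N$. Then $\sigma^2\le\gamma^2\Delta$ and $\varrho=O(N^{-1/10})$. Also $v^2\le H/N=O(N^{-2/5})$, because the $B_t$ have disjoint supports. Taking $\tau=3\log N$, the Borel--Cantelli Lemma gives
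\begin{equation}\label{eq:norm}
\Big\|\sum\xi_tD_t\Big\|\le\Lambda+o(1)\quad\text{almost surely}.
\end{equation}
Taking $Z$ scalar shows that $\Lambda\le2\gamma\sqrt\Delta$.

Now let $p$ have bounded support, and fix $m$. Let $v_1,\dots,v_m$ be the normalized indicator vectors of distinct classes of sizes $r_1,\dots,r_m$. Choose $R$ so that $\{1,\dots,R\}$ contains these classes and every class with more than one element. By Lemma \ref{lem:cov}, the first $R$ rows and columns of $K$ have Hilbert--Schmidt norm $O(N^{-1/2})$. So, up to $o(1)$ in norm, $S$ is block diagonal. Its first block is the $R\times R$ corner of $J$, and its second has norm at most $2+o(1)$.

Let $\Pi$ project onto the orthogonal complement of $v_1,\dots,v_{m-1}$, and put $S'=\Pi S\Pi$ and $r=\max(r_m,2)$. We conclude that
\begin{equation}\label{eq:blocks}
\|Sv_l-r_lv_l\|\to0\quad(l\le m),\qquad\|S'\|\le r+o(1),\qquad\|S'-I\|_\HS=O(1).
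\end{equation}

\subsubsection{Upper Bound.}
Fix $0<u<(r-1)^{-1/2}$ and set $Z=\bigl((u+u^{-1})I-uS'\bigr)^{-1}$. By \eqref{eq:blocks}, for large $N$ this matrix is positive definite with bounded norm. Hence $D=Z-uI=u^2Z(S'-I)$ has bounded Hilbert--Schmidt norm. Since $\cS(\Pi)\le S$, we have
\[
Z^{-1}+\Pi\,\cS(\Pi Z\Pi)\,\Pi\ \le\ (u+u^{-1})I+\Pi\,\cS(\Pi D\Pi)\,\Pi .
\]
The last term tends to zero in norm by \eqref{eq:smooth}. Apply \eqref{eq:norm} with $\gamma=1$, and let $u$ increase to $(r-1)^{-1/2}$, so that $u+u^{-1}\to\Phi(r_m)$. By the Courant--Fischer theorem, almost surely
\begin{equation}\label{eq:upper}
\limsup\lambda_m(Y_N)\ \le\ \limsup\|\Pi Y_N\Pi\|\ \le\ \Phi(r_m).
\end{equation}
The case $m=1$ shows that $\|Y_N\|$ is almost surely bounded.

\subsubsection{Lower Bound.}
If $r_m\le2$, the semicircle law gives $\liminf\lambda_m(Y_N)\ge2$. So suppose $r_m\ge3$. The vectors $v_l$ have fixed finite supports. Lemmas \ref{lem:paths}--\ref{lem:conc} and \eqref{eq:blocks} therefore give, almost surely,
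\begin{equation}\label{eq:iso}
\langle v_l,Y_N^kv_{l'}\rangle\ \to\ \delta_{ll'}\,q_k(r_l)\qquad\text{for all }k\text{ and all }l,l'\le m.
\end{equation}

For $s>2$ consider the Jacobi matrix on $\ell^2(\{0,1,\dots\})$ with zero diagonal and off-diagonal entries $\sqrt s,1,1,\dots$. (The same matrix produces the outliers due to vertices of large degree in Erd\H{o}s--R\'enyi graphs \cite{ADK}.) Let $\nu_s$ be its spectral measure at the site 0. Splitting closed walks at their first return to 0 shows that the moments of $\nu_s$ satisfy \eqref{eq:q}, so they equal $q_k(s)$. With $u=(s-1)^{-1/2}<1$, the vector $(s^{-1/2},u,u^2,\dots)$ is an eigenvector with eigenvalue $u+u^{-1}=\Phi(s)$. Thus $\nu_s$ has an atom at $\Phi(s)$.

Let $\epsilon>0$ and $\varphi(x)=\max(x-\Phi(r_m)+\epsilon,0)$. Since $\|Y_N\|$ is bounded and each $\nu_s$ has compact support, we may approximate $\varphi$ uniformly by polynomials. By \eqref{eq:iso}, the $m\times m$ matrix $(\langle v_l,\varphi(Y_N)v_{l'}\rangle)$ converges to the diagonal matrix with entries $\int\varphi\,d\nu_{r_l}$. These are positive because $\Phi(r_l)\ge\Phi(r_m)$. So for large $N$ the matrix $\varphi(Y_N)$ has rank at least $m$, which means $\lambda_m(Y_N)>\Phi(r_m)-\epsilon$.

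Together with \eqref{eq:upper}, this proves that $\lambda_m(Y_N)\to\Phi(r_m)$ almost surely when $p$ has bounded support.

\subsection{Extreme Eigenvalues for Unbounded Entries}
\begin{proof}[Proof of Theorem \ref{thm:edge}]
Let $n(t)$ be the least $N$ for which the L-value $t$ occurs in $A_N$. Then
\begin{equation}\label{eq:BC}
\sum_t\Prob\bigl(ca_t^2\ge n(t)\bigr)=\E V(ca^2).
\end{equation}
If this sum diverges, then by independence $ca_t^2\ge n(t)$ for infinitely many $t$, almost surely. The norm of a matrix is at least the size of any entry, so $\limsup\|X_N\|\ge c^{-1/2}$. Letting $c\to0$ proves (2).

Now suppose \eqref{eq:BC} is finite for all $c$. The Borel--Cantelli Lemma gives
\begin{equation}\label{eq:max}
\max_{n(t)\le N}|a_t|=o(\sqrt N)\quad\text{almost surely}.
\end{equation}
Lemma \ref{lem:levels} gives $V(N)\ge(N^2-O(N))/H\gg N^{7/5}$, so $\E|a|^{14/5}<\infty$. Fix $T$, put $\kappa_N=\E[b\mathbf 1_{|b|\le N^{2/5}}]$, and split
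\[
b_t=\bigl(b_t\mathbf 1_{|b_t|\le N^{2/5}}-\kappa_N\bigr)+\kappa_N+b_t\mathbf 1_{|b_t|>N^{2/5}} .
\]
We bound the contribution of each piece to $\|\sum b_tB_t\|$.

The first piece is centered, is bounded by $2N^{2/5}$, and has variance at most $\epsilon_T^2$. By \eqref{eq:norm} it contributes at most $2\epsilon_T\sqrt\Delta+o(1)$.

Since $\E b=0$, we have $|\kappa_N|\le N^{-18/25}\E|b|^{14/5}$. The second piece therefore contributes at most $|\kappa_N|\sqrt N=o(1)$.

For the third piece, $\Prob(|b|>N^{2/5})=O(N^{-28/25})$. The probability that some row contains 20 distinct L-values with $|b_t|>N^{2/5}$ is $O(N\cdot N^{-20\cdot3/25})=O(N^{-7/5})$, which is summable. So almost surely, for large $N$, each row of this piece has at most $20\Delta$ nonzero entries. After normalization they are uniformly $o(1)$ by \eqref{eq:max}, so this piece contributes $o(1)$.

The bounded case gives $\lambda_m(\sum a_t'B_t)\to\sigma_T\Phi(r_m)$. By Weyl's inequality and \eqref{eq:discard}, almost surely
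\[
\limsup|\lambda_m(X_N)-\sigma_T\Phi(r_m)|\ \le\ 2\epsilon_T\sqrt\Delta .
\]
Let $T\to\infty$ through the integers. Replacing $a$ by $-a$ gives the smallest eigenvalues. Finally, $V(x)\le x^2$, so a finite fourth moment suffices. If $V(2N)=O(V(N))$, the finiteness of $\E V(ca^2)$ does not depend on $c$.
\end{proof}

\section{Future Work}\label{sec:future}
Three questions about the edge are not settled here. First, does every polynomial satisfy $V(2N)=O(V(N))$? If so, the moment condition in Theorem \ref{thm:edge} is always necessary and sufficient. Second, for general type without Property B, the nearly constant rows can produce outliers at random locations, which we have not computed. Third, for linear type, Theorem \ref{thm:linear}(2) gives the order of $x^{-2}\log\mu_P(\{|y|>x\})$. It would be interesting to find its limit as a function of $\alpha$ and $\beta$, and to compare it with the growth of $\|X_N\|$.

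\end{document}
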